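\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\polylog}{polylog}

\title{Why Do FS Graphs Mix Quickly?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The \emph{FS graphs} of Vitvitskyi, Ara\'{u}jo, Lackenby and Veli\v{c}kovi\'{c} are sparse, self-similar feedforward graphs whose main theoretical guarantee is a polylogarithmic \emph{mixing time}. The original proof passes through a two-parameter recurrence, a comparison with a second Markov chain and Hoeffding's inequality. In this paper, we replace all three by one application of linearity of expectation, counting the steps at which a random walker leaves its block. The argument is a few lines long and relies on no outside result. Under the original assumption, it gives the full $O(\log^2 n/\log\log n)$ bound from every starting distribution, with explicit constants valid for all $n\geq 3$.
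\end{abstract}

\section{Introduction}

Neural networks that read text, audio or other \emph{sequential} data are usually forbidden from passing information from later positions to earlier ones. The communication that remains is described by a \emph{feedforward} computational graph. Making this graph sparse saves computation, but may leave early inputs many layers away from the position where a prediction is made.

\citet{vitvitskyi2025} measure this delay by the \textbf{mixing time} of a random walk on the graph. Starting from a motif found by FunSearch \citep{funsearch}, they build a recursive family of sparse graphs, the \textbf{FS graphs}. Their main theorem (Theorem 6.1 in their paper) states that FS graphs on $n$ nodes mix in $O(\polylog n)$ steps, provided that a constant proportion of each node's outgoing edges go across blocks. Their proof yields the more precise bound $O(\log^2 n/\log\log n)$.

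Since the graph is recursive, it is natural to analyse it recursively. But \emph{how much of that analysis is needed?}

Here we show that it suffices to count one quantity, the number of \textbf{crossings} made by the walker, in two ways. Only $O(\log^2 n/\log\log n)$ crossings are available, and a walker that has not reached the sink keeps using them up at a constant rate. Comparing these two facts proves the theorem (Section~\ref{sec:proof}).

\section{Motivation}

The original proof \citep[Appendix C]{vitvitskyi2025} starts by counting the depth levels, and then has four stages. First, it derives recursive inequalities for an expected hitting time $T(d,k)$, indexed by level and block. Second, it bounds $T$ inductively by the solution $\tilde T$ of a recurrence. Third, it identifies $\tilde T$ with the expected time to traverse an auxiliary line graph. Fourth, it estimates a binomial tail for that line graph by Hoeffding's inequality. As the comparison is made between expectations, carrying the tail estimate back to the FS graph also takes a routine domination argument, which is left implicit.

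The binomial calculation reappears in the analysis of multi-head attention by \citet{borde2025}. In a different direction, \citet{tjandra2026} bound \emph{fidelity}, the second measure of \citet{vitvitskyi2025}, in terms of the backward mixing time.\footnote{Our description of this work is based on its abstract.} We are not aware of another proof of the theorem on FS graphs.

Meanwhile, processes that never move backwards are well understood in the theory of evolutionary algorithms. The \emph{fitness level method} (\citealp{wegener2002}; see also \citealp{doerr2021}) bounds their expected running time by summing waiting times over sets that can each be left only once. It is a case of \emph{additive drift} \citep{he2001,lengler2020}, which divides the total available progress by the expected progress per step.

\paragraph{What is borrowed?} Using sets that are left only once is Wegener's idea, and our inequality \eqref{eq:count} is a finite-time form of the standard proof of the additive drift theorem. The picture of a walker advancing block by block, and the count of those blocks, are due to \citet{vitvitskyi2025}. Our contribution is to observe that these ideas bound the distance to stationarity \emph{directly}. All four stages above can then be dropped, and no hitting time or waiting time has to be introduced.

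\section{Theoretical Foundations}

We follow the notation of \citet{vitvitskyi2025}. A \textbf{feedforward graph} $\mathcal{G}=(\mathcal{V},\mathcal{E})$ has nodes $\mathcal{V}=\{0,\dots,n-1\}$, and each of its edges $(i,j)$ satisfies $i\leq j$. All self-edges are present. The last node, $\tau=n-1$, is the \emph{sink}.

\paragraph{Random Walks.} At each step, a walker follows a uniformly random outgoing edge of the node it occupies. We write $X_t$ for its position after $t$ steps and $\mathbf{W}$ for the transition matrix, so that $X_t$ has distribution $\mathbf{W}^t\mathbf{x}$ when $X_0$ has distribution $\mathbf{x}$. The walker cannot leave $\tau$, so the point mass $\mathbf{1}_\tau$ is stationary.

\paragraph{Mixing Times.} The \emph{mixing time} is the least $t$ for which $\|\mathbf{W}^t\mathbf{x}-\mathbf{1}_\tau\|_1<1/4$ holds for all distributions $\mathbf{x}$. The \emph{averaged mixing time} asks for this inequality only on average over the $n$ starting nodes. It is never larger, so all our bounds apply to it too.

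\section{The FS Graph Generator: Counting Crossings}

\subsection{Basic Notions}

Let $n\geq 3$ and put
\[
b=\lceil\log n\rceil,\qquad D=\left\lceil\frac{\log n}{\log b}\right\rceil .
\]
Logarithms are in base $2$; another fixed base would only change the constants.

The generator starts from the single \emph{block} $\mathcal{V}$, at level $0$. It cuts each block of $s>1$ nodes into at most $b$ intervals of at most $\lceil s/b\rceil$ nodes each, and these pieces are the blocks of the next level. Since $n\leq b^D$, a block at level $\ell$ has at most $b^{D-\ell}$ nodes. Hence \emph{there are at most $D$ rounds of cutting}.

Whenever a block is cut, each piece but the last is joined to the following piece by a bipartite graph, which gives every node of the earlier piece at least one outgoing edge. These edges and the self-edges form an \textbf{FS graph}. \citet{vitvitskyi2025} use expanders made of random perfect matchings; we allow any choice of bipartite graphs, and regard it as fixed.

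The \textbf{current block} $B(i)$ of a node $i\neq\tau$ is the largest block that contains $i$ but not $\tau$, and its level is the \emph{current level} of $i$. In other words, we descend through the levels until $i$ is no longer in the final block. An edge $(i,j)$ goes \emph{across blocks} if $j\notin B(i)$. In an FS graph, these are exactly the edges from $i$ to the next block at its current level, which is how the term is used in Appendix C of \citet{vitvitskyi2025}.

\subsection{Bounding the Mixing Time}\label{sec:proof}

Informally, each edge across blocks puts one current block behind the walker for good. There are few current blocks, so the walker cannot keep taking such edges for long, and the only way to stop taking them is to reach the sink. Formally, we obtain Theorem 6.1 of \citet{vitvitskyi2025} in the following explicit form.

\begin{theorem}\label{thm:main}
Let $\mathcal{G}$ be an FS graph on $n$ nodes in which, for every node $i\neq\tau$, at least a proportion $\alpha>0$ of the outgoing edges go across blocks. Then, for every starting distribution $\mathbf{x}$ and every $t\geq 1$,
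\[
\|\mathbf{W}^t\mathbf{x}-\mathbf{1}_\tau\|_1\leq\frac{2bD}{\alpha t}.
\]
In particular, the mixing time is at most $8bD/\alpha+1$. For constant $\alpha$, this is $O(\log^2 n/\log\log n)$, and hence $O(\polylog n)$.
\end{theorem}

\begin{proof}
Every current block is a piece of a block containing $\tau$. Each round of cutting produces at most $b$ such pieces, so there are at most $bD$ current blocks.

Call a step of the walk a \emph{crossing} if it leaves the walker's current block. Blocks are intervals and the walker never moves backwards, so no block is left twice. Hence every walk makes at most $bD$ crossings.

Let $q_s=\mathbb{P}(X_s\neq\tau)$, which is non-increasing because the walker cannot leave $\tau$. By assumption, the step from $X_s$ to $X_{s+1}$ is a crossing with probability at least $\alpha q_s$. Therefore
\begin{equation}\label{eq:count}
bD\;\geq\;\mathbb{E}[\text{number of crossings in the first $t$ steps}]\;\geq\;\sum_{s=0}^{t-1}\alpha q_s\;\geq\;\alpha t\,q_t .
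\end{equation}
Finally, $\mathbf{W}^t\mathbf{x}$ has mass $1-q_t$ at $\tau$ and mass $q_t$ elsewhere, so $\|\mathbf{W}^t\mathbf{x}-\mathbf{1}_\tau\|_1=2q_t\leq 2bD/(\alpha t)$. This is below $1/4$ once $t>8bD/\alpha$.
\end{proof}

Taking $\mathbf{x}$ to be stationary and letting $t\to\infty$ also shows that $\mathbf{1}_\tau$ is the \emph{only} stationary distribution, so this fact needs no separate lemma. The rest of the paper is supplementary.

\subsection{Discussion About the Assumption}

The sink is necessarily exempt from the assumption, as its only outgoing edge is its self-edge. For the other nodes, \citet{vitvitskyi2025} keep $\alpha$ constant by letting the degrees decay geometrically from one level to the next. However, the bound grows only linearly in $1/\alpha$, a dependence that is also visible in their calculation. If polylogarithmic mixing is all we want, we may therefore do without the decay.

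\begin{proposition}\label{prop:sparse}
Let $\mathcal{G}$ be any FS graph on $n$ nodes.
\begin{enumerate}
\item[(a)] If all outdegrees are at most $\delta$, the mixing time is at most $8\delta bD+1$.
\item[(b)] If no node has more outgoing edges at any one level than at its current level, the mixing time is at most $8bD(D+1)+1=O(\log^3 n/(\log\log n)^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $i\neq\tau$. The block $B(i)$ is not the last piece of its parent, since that piece contains $\tau$. So $i$ has $c\geq 1$ edges across blocks. In (a), we may therefore apply Theorem~\ref{thm:main} with $\alpha=1/\delta$. In (b), the outdegree of $i$ is at most $cD+1\leq c(D+1)$, so we may take $\alpha=1/(D+1)$.
\end{proof}

For example, if each bipartite graph is a union of at most $\kappa=O(\log n)$ perfect matchings, then (a) applies with $\delta=\kappa D+1$. The mixing time is then $O(\polylog n)$ for \emph{every} choice of matchings, with no assumption on proportions of edges.

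\subsection{Discussion About Concentration}

Hoeffding's inequality gives the original analysis an exponentially small error, far below the threshold of $1/4$ that the theorem requires. Should such an error be wanted, it too follows from the bound on the number of crossings.

\begin{proposition}\label{prop:tail}
Under the assumption of Theorem~\ref{thm:main}, $\mathbb{P}(X_t\neq\tau)\leq 2^{bD}(1-\alpha/2)^t$ for every starting distribution and every $t\geq0$. In particular, $\mathbb{P}(X_t\neq\tau)\leq e^{-bD}$ whenever $t\geq 4bD/\alpha$.
\end{proposition}

The short proof is given in Appendix~\ref{app:tail}.

\section{Conclusions}

We have derived the mixing time bound for FS graphs from a single count: a walk contains at most $bD$ crossings, and every step taken before the sink is reached is a crossing with probability at least $\alpha$. The recursive structure matters only for counting the current blocks, and expansion plays no role.

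The count also never uses that successive steps are taken on the same graph. Inequality \eqref{eq:count} therefore holds for graphs that change from layer to layer, a setting proposed for future study by \citet{vitvitskyi2025}, as long as all layers share the same blocks and satisfy the assumption with the same $\alpha$. We have not addressed the fidelity of FS graphs, and it would be interesting to know whether it admits an equally elementary analysis.

\section*{Impact Statement}

This work simplifies the proof of an existing mathematical guarantee. It introduces no new model or dataset, and we foresee no specific societal consequences.

\appendix

\section{Proof of Proposition \ref{prop:tail}}\label{app:tail}

\begin{proof}
We use the standard exponential moment device. Let $C_t$ be the number of crossings in the first $t$ steps. Put $Y_t=2^{-C_t}$ if $X_t\neq\tau$, and $Y_t=0$ otherwise.

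No step increases $Y_t$. Given any history with $X_t\neq\tau$, the next step is a crossing with probability at least $\alpha$, and in that case $Y_{t+1}\leq Y_t/2$. Hence $\mathbb{E}[Y_{t+1}]\leq(1-\alpha/2)\,\mathbb{E}[Y_t]$. Since $Y_0\leq1$ and $C_t\leq bD$,
\[
2^{-bD}\,\mathbb{P}(X_t\neq\tau)\;\leq\;\mathbb{E}[Y_t]\;\leq\;(1-\alpha/2)^t .
\]
For $t\geq4bD/\alpha$, the right-hand side is at most $e^{-\alpha t/2}\leq e^{-2bD}$, and $2^{bD}e^{-2bD}\leq e^{-bD}$.
\end{proof}

\end{document}
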